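# An Exact Convergence Threshold and a Polylogarithmic Grid Algorithm for Alternating Direction Splittings of the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the speed of alternating direction splittings \(A=H+V\) carries over from linear systems to the linear complementarity problem. First, both half-steps of the Peaceman–Rachford iteration with parameter \(r\) are replaced by complementarity problems. We prove that this iteration converges for all symmetric \(H,V\) with eigenvalues at least \(a>0\), all data and all starting vectors, if and only if \(r\le 2a\). For \(r>(2+\sqrt5)a\) it can cycle even when \(H\) and \(V\) are symmetric M-matrices made of \(2\times2\) blocks. It can also cycle at the classical optimal parameter.

We then give a parallel alternating two-stage algorithm that treats overlapping squares and keeps the largest correction. It applies to the five-point Laplacian with bounded convection and bounded nonnegative reaction terms, on any subset of an \(n\times n\) grid and with any obstacle. For large \(n\), starting from zero, it reaches relative accuracy \(\varepsilon\) in the maximum norm in \(O(\log^4 n\,\log(1/\varepsilon))\) parallel sweeps of tridiagonal solves.

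## KEYWORDS

linear complementarity problem; alternating direction method; two-stage multisplitting; obstacle problem; convergence; complexity

## INTRODUCTION

Given a real square matrix \(A\) and a vector \(q\), the linear complementarity problem asks for \(z\) with

\[
z\ge0,\qquad w=Az+q\ge0,\qquad z^Tw=0. \tag{1}
\]

We abbreviate these conditions as \(0\le z\perp w\ge0\).

Duan and Yu [1] treat (1) with outer splittings \(A=M_i-N_i\) and two inner splittings \(M_i=P_i-Q_i=R_i-S_i\), used in turn. Each half-step is itself a complementarity problem. They aim at a fast parallel method. Their theory, which assumes H-compatible splittings, addresses convergence but gives no complexity bound.

For linear systems, the classical case in which alternation pays is the Peaceman–Rachford method [3, 4]. Let \(A=H+V\), where \(H,V\) are symmetric with spectra in \([a,b]\), \(a>0\). The splittings are

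\[
A=(rI+H)-(rI-V)=(rI+V)-(rI-H). \tag{2}
\]

The linear iteration converges for every \(r>0\). The choice \(r=\sqrt{ab}\) reduces the number of steps per digit from order \(b/a\) to order \(\sqrt{b/a}\). If \(H\) and \(V\) commute, a cycle of parameters reduces it to order \(\log(b/a)\).

Lin and Cryer [5] brought alternating direction iteration to the complementarity problems of free boundary theory. When both half-steps in (2) are complementarity problems, the convergence arguments known to us need a large parameter. For M-matrices, H-compatibility requires \(r\) to be at least every diagonal entry of \(H\) and \(V\). The descent argument for symmetric problems [2, 6] requires \(2r>\|H-V\|_2\). For grid problems, both conditions exclude the fast parameters.

This paper has two main results.

1. **The direct method.** If \(H,V\) are only known to be symmetric with eigenvalues at least \(a\), then convergence is guaranteed exactly when \(r\le2a\) (Theorem 3.1). Unconditional convergence fails even for symmetric M-matrices (Theorem 3.2). In that class, no fixed parameter gives both guaranteed convergence and a better worst-case order than \(b/a\) (Corollary 3.1).

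2. **A fast method.** Keep the parallel alternating two-stage structure, but make the inner problems linear and choose the weights by a pointwise maximum. For the planar, possibly nonsymmetric, five-point matrices (7) below, this gives a global polylogarithmic bound from the starting vector zero (Theorem 4.1). Nothing is assumed about the shape of the region, the contact set or strict complementarity.

The closest earlier results are as follows. The operator splitting of Lions and Mercier [7] handles the constraint differently from [1]. For symmetric positive definite \(H,V\) it converges for every \(r\), and with the constraint attached to one operator it attains the square-root rate [8]. On an \(n\times n\) grid, that bound is \(O(n)\) sweeps per digit, which Theorem 4.1 replaces by \(O(\log^4n)\).

Outside the class of line-splitting methods, nearly linear complexity is already known for symmetric planar problems, by multilevel methods [9, 10] and by graph algorithms [11]. In particular, Park [10] obtains the sharp energy contraction factor \(1-\Theta(\log^{-2}n)\) for monotone multigrid. Our operation count does not improve on multigrid in that setting. Our argument, however, uses neither symmetry nor an energy, and it works in the maximum norm.

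Several ideas are borrowed. Lemma 3.1 tests a complementarity condition against a later iterate, in the spirit of the multipliers of Zames and Falb [12]. Taking the maximum of local solutions goes back to Perron's method. We analyse it through a version of Muller's walk on spheres [13], for which Binder and Braverman [14] proved a squared-logarithmic bound in arbitrary planar domains. The inner iteration on each square is of the type used by D'yakonov and by Gunn [15].

Throughout, \(|\cdot|\) is the Euclidean norm, \(|u|_K^2=\langle u,Ku\rangle\), and \(\|\cdot\|\) is the maximum norm or the matrix norm it induces. For symmetric \(H\), the notation \(H\succeq aI\) means that all eigenvalues are at least \(a\).

**Definition 1.1** A matrix with nonpositive off-diagonal entries and a nonnegative inverse is an *M-matrix*. A symmetric positive definite matrix with nonpositive off-diagonal entries is a *Stieltjes matrix*. Every Stieltjes matrix is an M-matrix.

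**Lemma 1.1** [2] If \(A\) is positive definite or an M-matrix, then (1) has exactly one solution for every \(q\).

**Lemma 1.2** (local limit theorem, see [16]) Let \(p_t(x)\) be the probability that simple random walk on \(\mathbb Z^2\), started at \(0\), is at \(x\) after \(t\) steps. There are absolute constants \(c,C>0\) such that \(p_t(0)\le C/(t+1)\), and \(p_t(x)\ge c/t\) whenever \(t\ge\max(1,2\|x\|^2)\) and \(t\equiv x_1+x_2\pmod 2\).

## PROJECTED ALTERNATING DIRECTION ALGORITHM

Let \(A=H+V\), with \(H,V\) symmetric positive definite, and let \(r>0\).

**Algorithm 2.1** (projected alternating direction algorithm)

**Step 1.** Choose \(z^0\ge0\) and set \(k=0\).

**Step 2.** Solve, in turn,

\[
\begin{aligned}
&0\le z^{k+1/2}\perp (rI+H)z^{k+1/2}-(rI-V)z^k+q\ge0,\\
&0\le z^{k+1}\perp (rI+V)z^{k+1}-(rI-H)z^{k+1/2}+q\ge0 .
\end{aligned}
\]

**Step 3.** Increase \(k\) by one and repeat Step 2.

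**Notice 2.1** This is the algorithm of [1] with one processor, \(M=A\), and the splittings (2). Both subproblems have unique solutions by Lemma 1.1.

**Notice 2.2** We number the half-steps by \(j\). Put \(v^j=z^{j/2}\) and \(\Delta^j=v^j-v^{j-1}\). Let \(K_j=H\) for odd \(j\) and \(K_j=V\) for even \(j\). Then the algorithm reads

\[
0\le v^j\perp w^j\ge 0,\qquad w^j=r\Delta^j+K_jv^j+K_{j-1}v^{j-1}+q\qquad(j\ge1). \tag{3}
\]

We say that the algorithm *cycles* if \(\{z^k\}\) is periodic and not constant.

## THE CONVERGENCE OF THE PROJECTED ALTERNATING DIRECTION ALGORITHM

We need a Lyapunov function for small parameters and a construction of cycles for larger ones. The Lyapunov function involves neither \(q\) nor the solution.

**Lemma 3.1** Let \(H,V\succeq aI\), and define

\[
\Phi_j=\tfrac12|v^j|_{K_j}^2+\tfrac12|v^{j-1}|_{K_{j-1}}^2+r\langle\Delta^j,v^j\rangle .
\]

Then for \(j\ge1\),

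\[
\Phi_{j+1}+\frac{2a-r}{4}|\Delta^{j+1}+\Delta^j|^2+\frac r4|\Delta^{j+1}-\Delta^j|^2\le\Phi_j. \tag{4}
\]

**Proof.** By (3), \(\langle w^{j+1}-w^j,v^{j+1}\rangle=-\langle w^j,v^{j+1}\rangle\le0\). With \(K=K_{j+1}=K_{j-1}\),

\[
w^{j+1}-w^j=r(\Delta^{j+1}-\Delta^j)+K(v^{j+1}-v^{j-1}).
\]

We use the identities

\[
\langle\Delta^{j+1}-\Delta^j,v^{j+1}\rangle=\langle\Delta^{j+1},v^{j+1}\rangle-\langle\Delta^j,v^j\rangle-\langle\Delta^j,\Delta^{j+1}\rangle,
\]

\[
2\langle K(v^{j+1}-v^{j-1}),v^{j+1}\rangle=|v^{j+1}|_K^2-|v^{j-1}|_K^2+|\Delta^{j+1}+\Delta^j|_K^2 .
\]

They give

\[
\Phi_{j+1}-\Phi_j+\tfrac12|\Delta^{j+1}+\Delta^j|_K^2-r\langle\Delta^j,\Delta^{j+1}\rangle\le0 .
\]

Now (4) follows from \(K\succeq aI\) and the polarization identity. ∎

The next lemma turns a forced linear oscillation into a cycle. Each force is supplied by an auxiliary variable of small scale. This variable touches its constraint twice per period, once in each kind of half-step.

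**Lemma 3.2** Let \(0<a'<a<1\) and \(p\ge3\), and read the index \(j\) modulo \(2p\). Let \(y^j\in\mathbb R^d\). For \(l=1,\dots,s\), let \(j_l\) be an index and let \(g_l,h_l\in\mathbb R^d\). Put \(f^j=\sum_{l:\,j_l=j}g_l\). Suppose that:

(i) \((1+a)y^j-(1-a)y^{j-1}=-f^j-f^{j-1}\) for all \(j\);

(ii) among the indices with the parity of \(j_l\), the unique minimizer of \(\langle g_l,y^j\rangle\) is \(j=j_l+2\);

(iii) among the indices of the other parity, the unique minimizer of \(\langle h_l,y^j\rangle\) is \(j=j_l-1\).

Then there are symmetric \(H,V\succeq a'I\) of order \(s+d\), and vectors \(q\) and \(z^0\ge0\), for which Algorithm 2.1 with \(r=1\) cycles. If all \(g_l,h_l\) are standard basis vectors, then \(H\) and \(V\) are Stieltjes matrices.

**Proof.** Let \(\lambda,\Lambda>0\) and \(\epsilon\ge0\) be parameters. Put \(g_l^j=g_l\) if \(j\equiv j_l\pmod2\), and \(g_l^j=\lambda h_l\) otherwise. For \(u=(\xi,\eta)\in\mathbb R^s\times\mathbb R^d\), define symmetric matrices by

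\[
\langle u,G_ju\rangle=a|\eta|^2+\Lambda\sum_l\bigl(\xi_l-\langle g_l^j,\eta\rangle\bigr)^2,\qquad E_\epsilon=\operatorname{diag}(\epsilon^2I_s,I_d). \tag{5}
\]

The matrix \(G_j\) is positive definite and depends only on the parity of \(j\).

For \(\theta\in\{0,1\}\), consider the linear system

\[
\begin{gathered}
E_\epsilon(u^j-u^{j-1})+G_ju^j+G_{j-1}u^{j-1}+(c,0)=(\omega^j,0)\quad\text{for all } j,\\
\xi_l^{j_l-1}=\xi_l^{j_l+2}=0\quad\text{for all } l .
\end{gathered}\tag{6}
\]

Here \(\omega_l^j\) equals \(\theta\) at \(j=j_l-1\), equals \(\sigma_l\) at \(j=j_l+2\), and is zero otherwise. The unknowns are the \(2p\) vectors \(u^j=(\xi^j,\eta^j)\) and the vectors \(c,\sigma\in\mathbb R^s\). The system is square, and \(\theta=0\) gives the associated homogeneous system.

*The case \(\epsilon=0\).* Put \(F_l^j=\Lambda(\xi_l^j-\langle g_l^j,\eta^j\rangle)\). The first line of (6) becomes

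\[
F_l^j+F_l^{j-1}+c_l=\omega_l^j,\qquad
(1+a)\eta^j-(1-a)\eta^{j-1}=\sum_l\bigl(F_l^jg_l^j+F_l^{j-1}g_l^{j-1}\bigr).
\]

Multiplying the first equation by \((-1)^j\) and summing over a period gives \(\sigma_l=\theta\).

Let \(\hat F_l^j\) take the values \(1,-1,1\) at \(j=j_l-1,\ j_l,\ j_l+1\), and be zero otherwise. Then \(\theta(\hat F_l^j+\hat F_l^{j-1})=\omega_l^j\). Hence \(F_l^j-\theta\hat F_l^j\) depends only on the parity of \(j\). This difference therefore adds a vector independent of \(j\) to the right side of the recursion for \(\eta\).

Since \(0<(1-a)/(1+a)<1\), that recursion has exactly one periodic solution for each periodic right side. Let \(y_\lambda^j\) be the solution obtained with \(\hat F\) in place of \(F\). It does not depend on \(\Lambda\), and (i) shows that \(y_\lambda^j\to y^j\) as \(\lambda\to0\). Every solution of (6) thus has the form

\[
\eta^j=\theta y_\lambda^j+\bar\eta,\qquad
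\xi_l^j=\theta\bigl(\langle g_l^j,y_\lambda^j\rangle+\hat F_l^j/\Lambda\bigr)+\bar\xi_l^{\,j},
\]

where \(\bar\eta\) is constant and \(\bar\xi_l^{\,j}\) depends only on \(l\) and the parity of \(j\).

Let \(\theta=0\). The second line of (6) involves both parities, so \(\xi^j=0\) for all \(j\). The inner product of the first line with \((0,\bar\eta)\) then gives \(\bar\eta=0\), and consequently \(c=0\). So (6) is nonsingular at \(\epsilon=0\).

Now let \(\theta=1\). Fix \(\lambda\) so small that (ii) and (iii) hold with \(y_\lambda\) in place of \(y\). Then fix \(\Lambda\) so large that adding \(\hat F_l^j/\Lambda\) to \(\langle g_l^j,y^j_\lambda\rangle\) preserves the unique minimizer in each parity class. The minimizers of \(\xi_l^j\) in the two classes are then \(j_l+2\) and \(j_l-1\), where \(\xi_l^j\) vanishes. Hence \(\xi_l^j>0\) at all other indices. Also \(\sigma_l=1\).

*The case of small \(\epsilon>0\).* The solution of (6) is continuous at \(\epsilon=0\), so these strict inequalities and \(\sigma_l>0\) persist. Thus \(0\le\xi^j\perp\omega^j\ge0\) for all \(j\). By (5), \(G_j-a'E_0\) is positive definite. Hence so is \(G_j-a'E_\epsilon\) for small \(\epsilon\).

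Choose \(\tau\in\mathbb R^d\) with \(\eta^j+\tau\ge0\) for all \(j\), and set

\[
K_j=E_\epsilon^{-1/2}G_jE_\epsilon^{-1/2},\qquad v^j=E_\epsilon^{1/2}(\xi^j,\eta^j+\tau),
\]

\[
q=E_\epsilon^{-1/2}\bigl[(c,0)-(G_0+G_1)(0,\tau)\bigr].
\]

Then \(H=K_1\) and \(V=K_0\) satisfy \(H,V\succeq a'I\). Moreover, (3) holds with \(r=1\) and \(w^j=E_\epsilon^{-1/2}(\omega^j,0)\). The subproblems have unique solutions, so the algorithm started at \(v^0\) produces \(z^k=v^{2k}\). The first coordinate of this periodic sequence takes both zero and positive values. Hence the algorithm cycles.

Finally, if \(g_l,h_l\) are standard basis vectors, (5) shows that \(G_j\) and \(K_j\) have nonpositive off-diagonal entries. ∎

**Theorem 3.1** Let \(a,r>0\). Algorithm 2.1 converges to the solution of (1) for all symmetric \(H,V\succeq aI\) of all orders, all \(q\) and all \(z^0\ge0\), if and only if \(r\le2a\).

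**Proof.** *Sufficiency.* Since \(a\ge r/2\),

\[
\Phi_j\ge\frac r4\bigl(|v^j|^2+|2v^j-v^{j-1}|^2\bigr).
\]

By (4), \(\{v^j\}\) is bounded and \(\Delta^{j+1}-\Delta^j\to0\). For each fixed \(t\ge1\), it follows that \(v^{j+t}-v^j-t\Delta^j\to0\). Therefore

\[
\limsup_j|\Delta^j|\le\frac2t\sup_j|v^j| .
\]

As \(t\) is arbitrary, \(\Delta^j\to0\). Hence

\[
w^j-(Av^j+q)=(rI-K_{j-1})\Delta^j\to0 .
\]

Every limit point of \(\{v^j\}\) therefore solves (1). By Lemma 1.1, the whole sequence converges to the solution.

*Necessity.* After scaling, we may assume \(r=1\) and \(a<1/2\). Choose \(a_1\) with \(\max(a,1/6)<a_1<1/2\). We apply Lemma 3.2 with \((a',a)\) replaced by \((a,a_1)\).

Identify \(\mathbb R^2\) with \(\mathbb C\). Put \(\phi=\pi/p\), \(\zeta=e^{\mathrm i\phi}\) and \(t=\tan(\phi/2)\). For \(l=1,\dots,2p\), take

\[
y^j=\zeta^j,\qquad j_l=l,\qquad g_l=-(a_1+\mathrm it)\zeta^l,\qquad h_l=-\zeta^{l-1}.
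\]

Condition (i) follows from \(\mathrm it(1+\zeta^{-1})=1-\zeta^{-1}\). Condition (iii) holds because \(\langle h_l,y^j\rangle=-\cos((j-l+1)\phi)\).

For (ii), write

\[
\langle g_l,y^j\rangle=-|a_1+\mathrm it|\cos\bigl((j-l)\phi-\psi\bigr),\qquad \psi=\arctan(t/a_1).
\]

As \(p\to\infty\), \(\psi/\phi\to1/(2a_1)\in(1,3)\). For large \(p\), the unique even multiple of \(\phi\) nearest to \(\psi\) is therefore \(2\phi\). This is (ii), and Lemma 3.2 gives a cycle. ∎

Cycles also occur within the class of M-matrices.

**Theorem 3.2** Let \(a>0\) and \(r>(2+\sqrt5)a\). There are Stieltjes matrices \(H,V\succeq aI\), and vectors \(q\) and \(z^0\ge0\), for which Algorithm 2.1 cycles. Each of \(H,V\) is, after its own reordering of the variables, a direct sum of \(2\times2\) blocks. If \(r/a\) is sufficiently large, order \(6\) suffices.

**Proof.** Scale so that \(r=1\), and choose \(a_1\) with \(a<a_1<\sqrt5-2\). Then \(\gamma=(1-a_1)/(1+a_1)\) satisfies \(\gamma<1\) and \(\gamma(1+\gamma)>1\).

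Define a scalar sequence of period \(2p\) by

\[
b_j=-B\gamma^{j-1}\quad(1\le j\le2p-1),\qquad b_0=-B\gamma^{2p-1}-1,\qquad B=\frac{1+\gamma}{1-\gamma^{2p}} .
\]

Then \(b_j-\gamma b_{j-1}\) equals \(-1\) for \(j\equiv0,1\pmod{2p}\), and equals \(0\) otherwise.

Among odd indices, the unique minimizer of \(b_j\) is \(j=1\). Among even indices, it is \(j=2\) provided that \(b_2<b_0\), that is,

\[
\frac{(1+\gamma)(\gamma-\gamma^{2p-1})}{1-\gamma^{2p}}>1 .
\]

This holds for large \(p\). It also holds for \(p=3\) when \(a_1\) is small, because the left side then tends to \(4/3\) as \(\gamma\to1\).

Take \(d=s=p\). Let \(e_l\) be the standard basis vectors, indexed modulo \(p\), and put

\[
j_l=2l-1,\qquad g_l=e_l,\qquad h_l=e_{l-1},\qquad (y^j)_l=\frac{b_{j-j_l}}{1+a_1}.
\]

Conditions (i) and (ii) of Lemma 3.2, with \(a_1\) in place of \(a\), follow from the properties of \(b_j\). Condition (iii) holds because \(j_{l-1}+1=j_l-1\). The lemma gives a cycle with Stieltjes matrices of order \(2p\).

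By (5), \(H\) couples only the pairs \((\xi_l,\eta_l)\), and \(V\) couples only the pairs \((\xi_l,\eta_{l-1})\). ∎

**Corollary 3.1** There is an absolute constant \(C\) with the following property. Let \(0<a<b\), and consider all pairs of Stieltjes matrices \(H,V\) with spectra in \([a,b]\).

(a) If \(Ca\le r\le b/C\), then Algorithm 2.1 cycles on some problem in this class. Both matrices can have \(a\) and \(b\) as their extreme eigenvalues. When \(b/a\ge C^2\), this applies to \(r=\sqrt{ab}\).

(b) For every other \(r>0\), there is a problem in this class, and a starting vector, for which each iteration multiplies the error by at least \(1-4Ca/b\).

**Proof.** Fix one example from Theorem 3.2 with \(r=1\), and choose \(C\) so that both spectra lie in \([1/C,C]\). Multiply \(H,V,q\) by \(r\). Append two uncoupled coordinates, one with \(H=V=a\) and one with \(H=V=b\). This proves (a).

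For (b), take the scalar problem \(H=V=h\), \(q=-2h\). Near the solution \(z=1\), the error factor is

\[
\Bigl(\frac{h-r}{h+r}\Bigr)^2\ge1-4\min(r/h,\,h/r).
\]

Choose \(h=b\) if \(r<Ca\), and \(h=a\) if \(r>b/C\). ∎

**Notice 3.1** In Theorem 3.2, the matrices \(A\), \(rI+H\) and \(rI+V\) are all H-matrices with positive diagonal, and the unconstrained iteration converges. Only the compatibility assumption of [1] fails.

We do not determine the exact threshold for Stieltjes matrices, which lies between \(2a\) and \((2+\sqrt5)a\). Nor do we decide whether Algorithm 2.1 can cycle for the constant-coefficient five-point Laplacian.

## PARALLEL ALTERNATING TWO-STAGE ALGORITHM WITH MAXIMAL CORRECTIONS

We now give a fast algorithm for planar grid problems. Let \(\mu\ge1\), \(n\ge10\mu\), and \(\Omega\subset\{1,\dots,n\}^2\). Vectors are functions on \(\Omega\), extended by zero to \(\mathbb Z^2\). Write \(x'\sim x\) for the four neighbours of \(x\). We consider matrices of the form

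\[
(Au)(x)=\sum_{x'\sim x}(1+\beta_{xx'})\bigl(u(x)-u(x')\bigr)+c_xu(x),\qquad
|\beta_{xx'}|\le\frac\mu n,\quad 0\le c_x\le\frac\mu{n^2}. \tag{7}
\]

No symmetry or smoothness is required. After scaling, (7) includes the central and upwind schemes with mesh width \(1/n\) for \(-\Delta u+\mathbf b\cdot\nabla u+cu\), where \(\mathbf b\) and \(c\ge0\) are bounded. Any obstacle and any Dirichlet data can be absorbed into \(q\).

The matrix \(A\) and its principal submatrices \(A_Q\) are M-matrices, by the discrete maximum principle. Also \(A\mathbf 1\ge0\), and \(\|Ae\|\le7\|e\|\) for every \(e\ge0\).

A *block* is a square

\[
Q=\{x:\|x-x_0\|<m\}\subset\Omega,
\]

where \(m\in\{1,2,4,\dots\}\), \(m\le n/(10\mu)\), and \(x_0\in m\mathbb Z^2\). The blocks of each size form at most four families of disjoint squares.

Let \(H_Q\) and \(V_Q\) be the horizontal and vertical second-difference matrices \(\operatorname{tridiag}(-1,2,-1)\) on \(Q\). The outer splitting is

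\[
A_Q=M_Q-N_Q,\qquad M_Q=H_Q+V_Q .
\]

The inner splittings are those of (2), applied to \(M_Q\).

**Algorithm 4.1** (parallel alternating two-stage algorithm with maximal corrections)

**Step 1.** Set \(z^0=0\), \(k=0\), and \(s=\lceil4\log_2n\rceil\).

**Step 2.** Compute \(g=Az^k+q\). On all blocks \(Q\) in parallel, start from \(d_Q=0\) and perform the following stage \(s\) times.

Put \(f=N_Qd_Q-g_Q\). Keeping \(f\) fixed, for \(r=4^i/m^2\), \(i=0,1,\dots,1+\log_2m\), solve

\[
(rI+H_Q)d'=(rI-V_Q)d_Q+f,\qquad (rI+V_Q)d''=(rI-H_Q)d'+f,
\]

and replace \(d_Q\) by \(d''\).

**Step 3.** For each \(x\in\Omega\), put

\[
z^{k+1}(x)=z^k(x)+\max\Bigl\{0,\ \max_{Q\ni x}\bigl(d_Q(x)-\|g_Q\|/n\bigr)\Bigr\}.
\]

**Step 4.** Increase \(k\) by one and repeat from Step 2.

**Notice 4.1** Step 3 replaces the fixed weighting matrices of a multisplitting by a pointwise choice of the best block. Subtracting \(\|g_Q\|/n\) compensates for the inner error.

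By a *parallel sweep* we mean one simultaneous solution of tridiagonal systems along the rows, or along the columns, of the blocks. One outer iteration takes \(O(\log^2n)\) parallel sweeps. Each sweep costs \(O(|\Omega|\log n)\) operations.

**Lemma 4.1** Let \(d_Q^*=-A_Q^{-1}g_Q\). After Step 2, \(\|d_Q-d_Q^*\|\le\|g_Q\|/n\).

**Proof.** We omit the subscript \(Q\). The matrices \(H,V\) commute. Their eigenvalues are \(4\sin^2(i\pi/4m)\), \(1\le i\le2m-1\), and lie in \([m^{-2},4]\). Hence

\[
|u|\le\frac m{\sqrt2}|u|_M,\qquad |M^{-1}u|_M\le\frac m{\sqrt2}|u| .
\]

By (7) and the Cauchy–Schwarz inequality,

\[
|Nu|\le\sqrt8\,\frac\mu n|u|_M+\frac\mu{n^2}|u| .
\]

Since \(m\le n/(10\mu)\), we obtain

\[
|M^{-1}Nu|_M\le\Bigl(\frac{2\mu m}n+\frac{\mu m^2}{2n^2}\Bigr)|u|_M\le\frac14|u|_M .
\]

The error matrix of one parameter cycle is

\[
\Pi=\prod_r(rI-H)(rI+H)^{-1}(rI-V)(rI+V)^{-1}.
\]

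Each eigenvalue of \(H\) or \(V\) is within a factor \(2\) of some parameter. Simultaneous diagonalization therefore gives \(|\Pi u|_M\le|u|_M/9\).

One stage multiplies \(d-d^*\) by \(\Pi+(I-\Pi)M^{-1}N\). The \(M\)-norm of this matrix is at most \(\frac19+\frac{10}9\cdot\frac14<\frac12\).

Finally, \(|d^*|_M\le\frac43|M^{-1}g|_M\) and \(|g|\le2m\|g\|\). Thus

\[
\|d-d^*\|\le\tfrac43m^32^{-s}\|g\|\le\|g\|/n . \qquad∎
\]

The next estimate makes the convergence rate independent of the contact set.

**Lemma 4.2** Let \(D\subset\Omega\) be nonempty. For \(x\in D\), let \(\rho(x)\) be the maximum-norm distance from \(x\) to \(\mathbb Z^2\setminus D\). Let \(U\) solve \((A_DU)(x)=\rho(x)^{-2}\) on \(D\). Then

\[
0\le U\le C_\mu\log^2n,
\]

where \(C_\mu\) depends only on \(\mu\).

**Proof.** Set \(\beta_{xx'}=0\) for \(x\notin\Omega\), and put \(\sigma(x)=\sum_{x'\sim x}(1+\beta_{xx'})\ge1\). Let \(X_t\) be the Markov chain with transition probabilities \(\pi(x,x')=(1+\beta_{xx'})/\sigma(x)\). Let \(\tau\) be its exit time from \(D\). Dropping \(c_x\) only increases \(A_D^{-1}\), so

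\[
0\le U(x)\le\mathbb E_x\sum_{t<\tau}\rho(X_t)^{-2}. \tag{8}
\]

Let \(h\) be an integer with \(1\le h<2n\), and suppose \(\rho(x)\le h\). Choose \(o\notin D\) with \(\|x-o\|\le h\). Let \(\mathcal E\) be the event that the path from \(x\) visits \(o\) within \(4h^2\) steps.

First consider simple random walk, with law \(\mathbb P^0\). Decomposing at the first visit to \(o\) and using Lemma 1.2 gives

\[
\mathbb P^0(\mathcal E)\ge\frac{\sum_{t\le4h^2}p_t(o-x)}{\sum_{t\le4h^2}p_t(0)}\ge\frac c{\log 2h}.
\]

Let \(\mathbb P\) be the law of our chain, and let \(Z=d\mathbb P^0/d\mathbb P\) on paths of length \(4h^2\). At every site \(y\),

\[
\sum_{y'\sim y}\frac{(1/4)^2}{\pi(y,y')}=1+\sum_{y'\sim y}\frac{(1/4-\pi(y,y'))^2}{\pi(y,y')}\le1+\frac{C\mu^2}{n^2}.
\]

Successive conditioning and \(h<2n\) give

\[
\chi^2:=\mathbb E(Z-1)^2\le\bigl(1+C\mu^2/n^2\bigr)^{4h^2}-1\le C_\mu h^2/n^2 .
\]

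By the Cauchy–Schwarz inequality, \(\mathbb P^0(\mathcal E)\le\mathbb P(\mathcal E)+\chi\,\mathbb P(\mathcal E)^{1/2}\). One of the two terms on the right is at least \(\mathbb P^0(\mathcal E)/2\). Hence

\[
\frac1{\mathbb P(\mathcal E)}\le L_h:=C_\mu\Bigl(\log2h+\frac{h^2}{n^2}\log^22h\Bigr).
\]

Now start the chain anywhere in \(D\). Before time \(\tau\), whenever it is in \(\{\rho\le h\}\) and no trial is running, begin a trial of \(4h^2\) steps. Conditionally on the past, each trial leaves \(D\) with probability at least \(1/L_h\). The expected time spent in \(\{\rho\le h\}\) before \(\tau\) is therefore at most \(4h^2L_h\).

Let \(h\) run over the powers of two below \(2n\). Since \(1\le\rho\le n\),

\[
\rho^{-2}\le4\sum_hh^{-2}\mathbf 1_{\{\rho\le h\}} .
\]

By (8), \(U\le16\sum_hL_h\le C_\mu\log^2n\). ∎

**Theorem 4.1** For every \(\mu\ge1\) there are constants \(C\) and \(n_0\) with the following property. Let \(n\ge n_0\) and \(K=\lceil C\log^2n\rceil\). For every \(\Omega\subset\{1,\dots,n\}^2\), every matrix (7) and every \(q\), the iterates of Algorithm 4.1 increase to the solution \(z^*\) of (1), and

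\[
\|z^*-z^k\|\le2^{-\lfloor k/K\rfloor}\|z^*\| .
\]

In particular, for \(0<\varepsilon\le1/2\), relative accuracy \(\varepsilon\) is reached in \(O(\log^4n\,\log(1/\varepsilon))\) parallel sweeps and \(O(|\Omega|\log^5n\,\log(1/\varepsilon))\) operations. The implied constants depend only on \(\mu\).

**Proof.** Put \(w^*=Az^*+q\) and \(e^k=z^*-z^k\). In Step 2, we then have \(g=w^*-Ae^k\).

For a block \(Q\), define

\[
T_Qu=u_Q-A_Q^{-1}(Au)_Q=-A_Q^{-1}A_{Q,\Omega\setminus Q}\,u_{\Omega\setminus Q}. \tag{9}
\]

The matrix \(T_Q\) is nonnegative. Its row sums are at most one because \(A\mathbf1\ge0\). The exact block correction is

\[
d_Q^*=e_Q^k-T_Qe^k-A_Q^{-1}w_Q^* . \tag{10}
\]

*Monotonicity.* If \(e^k\ge0\), then (10) and Lemma 4.1 give

\[
d_Q(x)-\|g_Q\|/n\le d_Q^*(x)\le e^k(x).
\]

Since \(e^0=z^*\ge0\), induction yields \(0\le e^{k+1}\le e^k\le z^*\).

Let \(D=\{x\in\Omega:w^*(x)=0\}\). By complementarity, every \(e^k\) vanishes outside \(D\). We may assume that \(D\) is nonempty. Define \(\rho\) and \(U\) as in Lemma 4.2.

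*A comparison matrix.* For \(x\in D\), let \(m\) be the largest power of two not exceeding \(\max\{1,\rho(x)/(10\mu)\}\). Then

\[
\frac{\rho(x)}{20\mu}\le m\le\frac n{10\mu}.
\]

Choose \(x_0\in m\mathbb Z^2\) with \(\|x-x_0\|\le m/2\), and put \(Q_x=\{y:\|y-x_0\|<m\}\).

If \(m=1\), then \(Q_x=\{x\}\). Otherwise every point of \(Q_x\) is within distance \(3m/2<\rho(x)\) of \(x\). In both cases, \(Q_x\) is a block contained in \(D\), and

\[
\rho\le2\rho(x)\le40\mu m\quad\text{on }Q_x. \tag{11}
\]

For \(u\) supported in \(D\), define \((Tu)(x)=(T_{Q_x}u)(x)\). The matrix \(T\) is nonnegative, with row sums at most one. It is used only in the analysis.

On \(Q_x\) we have \(w^*=0\), so \(\|g_{Q_x}\|\le7\|e^k\|\). The correction in Step 3 is at least the one offered by \(Q_x\). By (10) and Lemma 4.1,

\[
e^{k+1}\le Te^k+\frac{14}n\|e^k\|\mathbf1\quad\text{on }D. \tag{12}
\]

*Decay of the powers of \(T\).* Fix \(x\in D\), and on \(Q=Q_x\) consider

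\[
\varphi(y)=\prod_{i=1}^2\cos\frac{\pi(y-x_0)_i}{2m}.
\]

This expression vanishes at the neighbours of \(Q\) outside \(Q\). It changes by at most \(\pi/(2m)\) along an edge, and \(\varphi(x)\ge1/2\). Also \(M_Q\varphi=8\sin^2(\pi/4m)\varphi\). Hence

\[
A_Q\varphi\le\frac{\pi^2}{2m^2}+\frac{2\pi\mu}{nm}+\frac\mu{n^2}\le\frac6{m^2}.
\]

Since \(A_Q^{-1}\ge0\), it follows that \((A_Q^{-1}\mathbf1)(x)\ge m^2/12\). By (9) and (11),

\[
(U-TU)(x)=(A_Q^{-1}\rho^{-2})(x)\ge c_1:=\frac1{12(40\mu)^2}.
\]

The vectors \(T^i\mathbf1\) decrease with \(i\). Therefore

\[
c_1K\,T^K\mathbf1\le\sum_{i=0}^{K-1}T^i(U-TU)\le U .
\]

By Lemma 4.2, we can choose \(C\), depending only on \(\mu\), so that \(\|T^K\|\le1/4\).

Finally, choose \(n_0\ge10\mu\) so that \(14K/n\le1/4\) for all \(n\ge n_0\). Iterating (12), and using that \(\|e^k\|\) is nonincreasing, gives

\[
\|e^{k+K}\|\le\Bigl(\|T^K\|+\frac{14K}n\Bigr)\|e^k\|\le\frac12\|e^k\| .
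\]

This proves the error bound. The counts of sweeps and operations follow from Notice 4.1. ∎
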